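\documentclass[12pt]{article}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[ruled,linesnumbered]{algorithm2e}
\usepackage{natbib}
\usepackage[margin=1in]{geometry}
\usepackage[colorlinks,linkcolor=red,citecolor=blue]{hyperref}

\newtheorem{lemma}{{\bf Lemma}}
\newtheorem{corollary}{{\bf Corollary}}
\newtheorem{theorem}{{\bf Theorem}}
\newtheorem{definition}{{\bf Definition}}

\newcommand{\id}{\mathrm{id}}
\newcommand{\inv}{\mathrm{inv}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\Log}{\operatorname{Log}}
\newcommand{\Real}{\operatorname{Re}}

\begin{document}

\title{\Large \bf Population Recovery of Rankings under Mallows Noise}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Observed rankings are usually noisy versions of the preferences behind them, and the Mallows model is the standard description of this noise. Existing guarantees for recovering the underlying preferences either assume that few distinct rankings occur, or need a sample size at least exponential in the number of items $n$. This paper places no assumption on the population and asks how many observations are needed to estimate the frequency of a ranking within $\epsilon$. When the dispersion $q$ is bounded away from one, we prove that the logarithm of the minimax sample size has order $\log(1/\epsilon)+(qn\log^2(1/\epsilon))^{1/3}$. The estimator removes the noise by a multistage recursion over positions, which we show to be stable uniformly in $n$. Under heavy noise the rate is different. For $1-q\le n^{-1/4-\eta}$ with $\eta>0$ fixed, and $\epsilon\ge e^{-n}$, the order is $\sqrt{n\log(1/\epsilon)}\,\log(1/(1-q))$. In both regimes, all rankings of frequency at least $\epsilon$ can be found in time polynomial in $n$ and the minimax sample size.
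\end{abstract}

\section{Introduction}
Rankings are gathered in elections, surveys and recommender systems in order to find out which preferences are common in a population. A reported ranking seldom equals the preference of the person reporting it. Respondents make mistakes, and a data collector may add further noise on purpose to protect privacy. The most widely used model for such noise is the Mallows model \citep{mallows1957non}, under which the probability of a report decays geometrically with its Kendall distance from the true ranking. At a fixed noise level, a report on many items almost never coincides with the true ranking, so common preferences cannot be found by counting reports.

Estimating the frequencies in an unknown distribution from corrupted samples is known as population recovery \citep{dvir2012,wigderson2012}. For binary strings of length $n$ with independently flipped bits, the problem is well understood. If at most $k$ strings occur, the sample size is polynomial in $k$ at every fixed noise level \citep{dst2016}, which improved on \citet{lovett2015}. If the distribution is unrestricted, \citet{psw2017} and \citet{dos2020} showed that accuracy $\epsilon$ takes $\exp(\Theta(n^{1/3}\log^{2/3}(1/\epsilon)))$ samples, provided that $\epsilon$ is not exponentially small. Their upper bounds use the independence of the noise across coordinates.

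For rankings, the corresponding problem is that of learning a mixture of Mallows models with a common dispersion. \citet{awasthi2014} gave a polynomial-time algorithm for two components, and \citet{liu2018} gave one for any constant number $k$ of components, with running time $n^{\mathrm{poly}(k)}$. \citet{mao2022} reduced the sample size to order $\log n$ for fixed $k$, and studied its dependence on the noise level for fixed $n$ and $k$. \citet{dos2018} obtained time $n^{O(\log k)}$ for several noise models that are invariant under conjugation, a property that the Mallows model with Kendall distance lacks. When the number of components is unrestricted, the mixture is still identifiable \citep{chierichetti2015}, as also follows from the determinant formula of \citet{zagier1992}. However, \citet{liu2018} and \citet{mao2022} point out that this route only yields sample sizes at least exponential in $n$. To our knowledge, it has remained open whether an arbitrary population of rankings can be recovered from a subexponential sample, and what the optimal sample size is.

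In this paper, we answer the first question affirmatively, and we determine the order of the exponent under bounded noise and under heavy noise. The main obstacle is that Mallows noise is not independent across items, positions or pairs, so it cannot be removed one coordinate at a time. We measure the discrepancy between a ranking and a target by the number of lengths $t$ at which their top-$t$ sets differ. This statistic is additive over blocks of consecutive positions, and the inverse of the Mallows kernel is a signed sum over decompositions into such blocks. Together, these facts reduce unbiased estimation of the characteristic function of the statistic to a scalar recursion with $n$ stages.

Our contributions are as follows. First, we prove that this recursion has no zeros in a complex disc whose radius depends neither on $n$ nor on the observed ranking. This leads to an estimator that uses $\exp(O(\log(1/\epsilon)+(qn\log^2(1/\epsilon))^{1/3}))$ observations whenever the dispersion $q$ is bounded away from one. Second, we give another estimator that works at every noise level and, for fixed $\epsilon$, uses $(n/(1-q))^{O(\sqrt n)}$ observations. Third, we prove lower bounds that match the first estimator for bounded noise and the second for $1-q\le n^{-1/4-\eta}$, up to constant factors in the exponent. The second regime contains the noise level used for ranking differential privacy \citep{xu2023}. Between the two regimes our upper and lower bounds do not match.

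The paper is organized as follows. Section \ref{Sec:Not} fixes notation, and Section \ref{Sec:Pre} describes the model and the problem. Sections \ref{Sec:Bounded} and \ref{Sec:Any} develop the two estimators. Section \ref{Sec:Minimax} gives the lower bounds, the resulting rates and their consequences. Section \ref{Sec:Summ} concludes, and the proofs are collected in the Supplementary Materials.

\subsection{Notation}
\label{Sec:Not}
We write $[n]=\{1,\ldots,n\}$, $I(\cdot)$ for the indicator function, $\ii$ for the imaginary unit, and $\Log$ for the principal logarithm. The relation $x\asymp x'$ means that $x/x'$ lies between two positive constants. The group of permutations of $[n]$ is $S_n$, with product $(\rho\tau)(t)=\rho(\tau(t))$, identity $\id$ and reversal $\omega_n(t)=n+1-t$. The number of inversions of $\rho$ is $\inv(\rho)$. For $\rho\in S_i$ and $\tau\in S_j$, the permutation $\rho\oplus\tau\in S_{i+j}$ acts as $\rho$ on the first $i$ positions and as $\tau$ on the last $j$. Both operations extend bilinearly to formal sums $X=\sum_\rho X(\rho)\rho$. The norm $\|X\|=\sum_\rho|X(\rho)|$ satisfies $\|XX'\|\le\|X\|\|X'\|$ and $\|X\oplus X'\|=\|X\|\|X'\|$. Running times count arithmetic operations, evaluations of elementary functions and uniform random draws at unit cost.

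\section{Preliminaries}
\label{Sec:Pre}
This section recalls the Mallows model, defines the recovery problem, and states the one external theorem that our bounds depend on.

\subsection{Rankings and the Mallows Model}
A ranking of $n$ items is a permutation $\sigma\in S_n$, where $\sigma(t)$ is the item in position $t$. The Kendall distance $d(\sigma,y)=\inv(\sigma^{-1}y)$ counts the pairs of items on whose order $\sigma$ and $y$ disagree. The Mallows model with center $\sigma$ and dispersion $q\in(0,1)$ produces $y$ with probability
\[
T(\sigma,y)=\frac{q^{d(\sigma,y)}}{Z_n},\qquad Z_n=\sum_{\rho\in S_n}q^{\inv(\rho)}=\prod_{i=1}^n\frac{1-q^i}{1-q}.
\]
Larger $q$ means heavier noise. The matrix $T$ is symmetric and stochastic. For a function $g$ on $S_n$, the value $(Tg)(\sigma)=Z_n^{-1}\sum_\rho q^{\inv(\rho)}g(\sigma\rho)$ is the mean of $g$ under center $\sigma$.

The model can be sampled in $n$ stages. At stage $t$, the item $\sigma(t)$ is inserted into the list of the previous $t-1$ items, at position $i\in[t]$ with probability proportional to $q^{t-i}$ (\citealp{doignon2004}; \citealp[Lemma 2]{xu2023}).

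\subsection{Population Recovery}
A population is an arbitrary probability distribution $f$ on $S_n$. Each observation is generated by drawing $\sigma$ from $f$ and then $y$ from $T(\sigma,\cdot)$, so it has distribution $Tf$. The dispersion is known. Without this the problem is not identifiable, since an unrestricted population can absorb the noise. Throughout, $n\ge2$, $0<\epsilon\le1/100$, and
\[
L=\log(1/\epsilon).
\]

\begin{definition}
The minimax sample size $N^*=N^*(n,q,\epsilon)$ is the least $N$ for which some estimator $\widehat f$, possibly randomized and based on $N$ independent observations, satisfies $\mathbb P(|\widehat f-f(\id)|\le\epsilon)\ge2/3$ for every population $f$.
\end{definition}

Relabeling the items shows that $\id$ could be replaced by any other target. Our estimators solve a slightly more general task. A \emph{prefix} is a sequence $a=(a_1,\ldots,a_\ell)$ of distinct items, and $f[a]$ is the probability under $f$ that a ranking begins with $a$. The case $\ell=n$ gives the frequency of a ranking, and shorter prefixes will be used to search for the frequent rankings.

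Let $\deg_\epsilon(W)$ be the least degree of a real polynomial $p$ with $|p(x)-I(x=0)|\le\epsilon$ for all $x\in\{0,1\}^W$. This is the approximate degree of the OR function.

\begin{lemma}
\label{Lem:Degree}
\citep{buhrman1999} There are absolute constants $c_1,C_1>0$ such that, for all $W\ge1$ and $0<\epsilon\le1/3$,
\[
c_1\min\{W,\sqrt{W\log(1/\epsilon)}\}\le\deg_\epsilon(W)\le C_1\min\{W,\sqrt{W\log(1/\epsilon)}\}.
\]
\end{lemma}

Lemma \ref{Lem:Degree} is usually stated for $\epsilon\ge2^{-W}$. The remaining range follows from monotonicity in $\epsilon$ and the bounds $1\le\deg_\epsilon(W)\le W$.

\section{Population Recovery under Bounded Noise}
\label{Sec:Bounded}
In this section we fix $q_0\in(0,1)$ and assume $q\le q_0$. For a prefix $a$ of length $\ell$, define
\[
b(\sigma)=\sum_{t=1}^{\ell}I\big(\{\sigma(1),\ldots,\sigma(t)\}\ne\{a_1,\ldots,a_t\}\big).
\]
A ranking begins with $a$ exactly when $b(\sigma)=0$. We estimate the characteristic function of $b$ under $f$ at small frequencies, and then recover the mass at zero by analytic continuation. Working with a generating function near the point $1$ is the approach of \citet{psw2017}, \citet{dos2020} and \citet{nazarov2017} for strings. The new step is to find estimators of small magnitude under Mallows noise.

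\subsection{Inverting the Mallows Model}
Let $P_n=\sum_{\rho\in S_n}q^{\inv(\rho)}\rho$, where $P_0$ is the empty permutation.

\begin{lemma}
\label{Lem:Inverse}
Each $P_n$ has an inverse $Q_n$. With $B_j=(-1)^{j-1}q^{\binom j2}Q_j\omega_j$, it holds for $n\ge1$ that
\[
Q_n=\sum_{j=1}^nQ_{n-j}\oplus B_j,\qquad \|Q_n\|\le\Big(\frac4{1-q}\Big)^{n-1}.
\]
Moreover, $T$ is invertible and $(T^{-1}h)(y)=Z_n\sum_{\tau}Q_n(\tau)h(y\tau)$.
\end{lemma}

The invertibility in Lemma \ref{Lem:Inverse} is due to \citet{zagier1992}; see also \citet{bozejko1994}. The recursion is a form of the short recursion of \citet{meljanac2003}, and we include a proof for completeness. Applying $T^{-1}$ to the indicator of a ranking gives an unbiased estimator of magnitude $e^{O(n)}$. To do better, we use the block structure of $Q_n$ and the rapid decay of $\|B_j\|$.

Fix an observed ranking $y$. For $j\le t\le n$ and $\tau\in S_j$, let $y^{t,\tau}=y(\id_{t-j}\oplus\tau\oplus\id_{n-t})$, which rearranges the $j$ positions ending at $t$. For $s\in\mathbb C$, put
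\[
D_{t,j}(s)=(1-q)^{-j}\sum_{\tau\in S_j}B_j(\tau)\Big(e^{s(b(y^{t,\tau})-b(y))}-1\Big),\qquad u_t=\prod_{i=1}^t\frac1{1-q^i},
\]
with $u_0=1$. Define $H_0,\ldots,H_n$ successively by
\begin{equation}
\label{Eq:Rec}
H_t=1+\sum_{r=2}^t\frac{u_{t-r}}{u_t}\sum_{j=2}^rD_{r,j}\,u_{r-j}H_{r-j}.
\end{equation}

\begin{lemma}
\label{Lem:Unbiased}
For every $s\in\mathbb C$, the function $g_s(y)=e^{sb(y)}H_n$ satisfies $(Tg_s)(\sigma)=e^{sb(\sigma)}$ for all $\sigma\in S_n$.
\end{lemma}

Lemma \ref{Lem:Unbiased} says that $H_n$ is the factor that removes the bias of the plug-in statistic $e^{sb(y)}$. The next theorem controls its size on the imaginary axis.

\begin{theorem}
\label{Thm:Size}
There is $s_0\in(0,1/2]$, depending only on $q_0$, such that for all $n$, all $q\le q_0$, all prefixes, all $y\in S_n$ and all real $\theta$ with $|\theta|\le s_0/2$,
\[
|g_{\ii\theta}(y)|\le\exp\big(2qn\theta^2/s_0^2\big).
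\]
\end{theorem}

The quadratic dependence on $\theta$ in Theorem \ref{Thm:Size} is what produces the exponent $n^{1/3}$. A bound of the form $\exp(O(n|\theta|))$ would only give $n^{1/2}$. The proof shows that $H_n$ has a holomorphic logarithm of size at most $qn$ on the disc $|s|<s_0$. This logarithm is real for real $s$, so its linear term does not affect the modulus of $H_n$ at imaginary $s$. An explicit $s_0$ is given in (\ref{Eq:Const}).

\subsection{A Multistage Estimator}
To pass from small frequencies to the mass at zero, we use a classical formula of Carleman type \citep{aizenberg1993}. Set
\[
\theta_0=\min\Big\{\frac{s_0}2,\Big(\frac L{qn}\Big)^{1/3}\Big\},\qquad
M=\exp\Big(\frac{\pi\log(2/\epsilon)}{\theta_0}+\frac{2qn\theta_0^2}{s_0^2}\Big),
\]
and define the weight
\[
\Psi(z)=\exp\Big(\frac{\ii\log(2/\epsilon)}{\theta_0}\big[\Log(1-ze^{\ii\theta_0})-\Log(1-ze^{-\ii\theta_0})\big]\Big).
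\]
Write $\nu_j=\binom j2-1$, and let $J$ be the least positive integer with $q_0^{-\nu_{J+1}/2}\ge16nM/\epsilon$. The estimator is given in Algorithm \ref{Alg}.

\begin{algorithm}[ht!]
\SetKwInOut{Input}{Input}
\SetKwInOut{Output}{Output}
\caption{Multistage Estimation of a Prefix Frequency}\label{Alg}
\Input{Observations $y_1,\ldots,y_N$, a prefix $a$, the dispersion $q\le q_0$, and the accuracy $\epsilon$}
Compute $B_1,\ldots,B_J$ as in the proof of Lemma \ref{Lem:Inverse}\;
\For{$l=1,\ldots,N$}{
Draw $\theta_l$ uniformly from $(-\theta_0,\theta_0)$\;
Run (\ref{Eq:Rec}) with $y=y_l$ and $s=\ii\theta_l$, replacing $D_{r,j}$ by $0$ for $j>J$, and call the last value $\widetilde H_n$\;
Set $\widetilde X_l=\dfrac{\theta_0}{\pi}\Real\Big(\Psi(e^{\ii\theta_l})\,e^{\ii\theta_lb(y_l)}\widetilde H_n\Big)$\;
}
\Output{$N^{-1}\sum_{l=1}^N\widetilde X_l$}
\end{algorithm}

\begin{theorem}
\label{Thm:Bounded}
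Let $q\le q_0$ and $\delta\in(0,1)$. If $N\ge32M^2\epsilon^{-2}\log(2/\delta)$, then for every population $f$ the output of Algorithm \ref{Alg} is within $\epsilon$ of $f[a]$ with probability at least $1-\delta$. Here
\[
\log M\le C\big(L+(qnL^2)^{1/3}\big),
\]
and the running time is at most $(nN)^C$, where $C$ depends only on $q_0$.
\end{theorem}

Theorem \ref{Thm:Bounded} requires no bound on the number of distinct rankings, no separation between them, and no lower bound on their weights. The two terms in $\log M$ are the cost of continuing from a short arc and the cost of removing the noise on that arc, and $\theta_0$ balances them.

\section{Population Recovery under Arbitrary Noise}
\label{Sec:Any}
The constant in Theorem \ref{Thm:Bounded} grows quickly as $q_0$ tends to one. This section gives a second estimator, whose exponent depends only logarithmically on $1/(1-q)$.

For a pair of items $w=\{i,j\}$ with $i<j$, let $\chi_w(\sigma)=1$ if $\sigma$ places $i$ before $j$, and $\chi_w(\sigma)=-1$ otherwise. For a set $S$ of pairs, let $\chi_S=\prod_{w\in S}\chi_w$. Put $\mu=(1-q)/(1+q)$.

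\begin{lemma}
\label{Lem:Ridge}
Let $S$ consist of at most $k$ pairs, where $k\ge1$, and let $\gamma>0$. The function $h_S=(T+\gamma)^{-1}\chi_S$ satisfies
\[
\|h_S\|_\infty\le n^k\mu^{-k/2}\gamma^{-1/2},\qquad
\|Th_S-\chi_S\|_\infty\le n^k\mu^{-k/2}\gamma^{1/2},
\]
and it can be evaluated in time $n^{O(k)}$.
\end{lemma}

Lemma \ref{Lem:Ridge} shows that the joint law of any $k$ pairwise comparisons under $f$ can be estimated at every noise level. No lower bound on the eigenvalues of $T$ is needed. We use the expansion of the Mallows kernel in products of comparisons \citep{mania2018} to show that $\chi_S$ has little weight on the small eigenvalues. We also use the fact that noise acting on positions can be studied on the marginals of a few items, as in \citet{dos2018}.

The event that a ranking begins with a given prefix is a conjunction of $n-1$ comparisons. Approximating this conjunction by the polynomial of Lemma \ref{Lem:Degree} gives the following result.

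\begin{theorem}
\label{Thm:Any}
Let $q,\delta\in(0,1)$ and $k=\deg_{\epsilon/2}(n-1)$, so that $k=O(\min\{n,\sqrt{nL}\})$. For every prefix $a$ there is an estimator that, given
\[
N\ge2^{13}(n^3/\mu)^{2k}\epsilon^{-4}\log(2/\delta)
\]
observations, is within $\epsilon$ of $f[a]$ with probability at least $1-\delta$ for every population $f$. Its running time is polynomial in $N$.
\end{theorem}

For fixed $\epsilon$, Theorem \ref{Thm:Any} gives the sample size $\exp(O(\sqrt n\log n))$ as long as $1-q$ is at least an inverse polynomial in $n$. This includes noise levels at which a typical item moves by a constant fraction of the list.

\section{Minimax Sample Complexity}
\label{Sec:Minimax}
This section shows that each of the two estimators has the optimal exponent in its own regime, and then turns to recovery of the whole population.

\subsection{Lower Bounds and Optimal Rates}

\begin{theorem}
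\label{Thm:Lower}
The minimax sample size satisfies the following bounds.
\begin{itemize}
\item[(1)] There is an absolute constant $c>0$ such that, for all $q\in(0,1)$,
\[
\log N^*\ge c\Big(L+\min\Big\{\Big(\frac{qnL^2}{(1-q)^2}\Big)^{1/3},\sqrt{nL}\Big\}\Big).
\]
\item[(2)] For every $\eta>0$ there are $c_\eta,n_\eta>0$ such that, if $n\ge n_\eta$ and $1-q\le n^{-1/4-\eta}$, then
\[
\log N^*\ge c_\eta\min\{n,\sqrt{nL}\}\log\frac1{1-q}.
\]
\end{itemize}
\end{theorem}

The populations used in Theorem \ref{Thm:Lower} are supported on products of disjoint adjacent transpositions, a family also used for lower bounds by \citet{liu2018} and \citet{mao2022}. On this family the problem reduces to that for strings with flipped bits, where the cube-root lower bound is due to \citet{psw2017} and \citet{dos2020}. We give a short proof by the standard method of moment matching \citep{cai2011}, which covers both parts at once. Combining it with the upper bounds yields our main result.

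\begin{theorem}
\label{Thm:Main}
For $n\ge2$ and $0<\epsilon\le1/100$, the following hold.
\begin{itemize}
\item[(1)] Bounded noise: if $q\le q_0<1$, then, with constants depending only on $q_0$,
\[
\log N^*\asymp\log\frac1\epsilon+\Big(qn\log^2\frac1\epsilon\Big)^{1/3}.
\]
\item[(2)] Heavy noise: if $1-q\le n^{-1/4-\eta}$ and $n\ge n_\eta$, then, with constants depending only on $\eta$,
\[
\log N^*\asymp\log\frac1\epsilon+\min\Big\{n,\sqrt{n\log\frac1\epsilon}\Big\}\log\frac1{1-q}.
\]
\end{itemize}
\end{theorem}

Part (1) shows that rankings under bounded Mallows noise have the same exponent as strings under independent flips, although there are $n!$ rankings and the noise is dependent. It is uniform as $q\to0$, and it implies that $\mathrm{poly}(1/\epsilon)$ observations suffice exactly when $qn=O(\log(1/\epsilon))$. Part (2) shows that the cube-root law does not persist under heavy noise.

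Theorem \ref{Thm:Main} does not cover all dispersions. For fixed $\epsilon$ and $n^{-1/4}\le1-q=o(1)$, Theorems \ref{Thm:Any} and \ref{Thm:Lower} place $\log N^*$ between the orders $n^{1/3}(1-q)^{-2/3}$ and $\sqrt n\log n$. These differ by a logarithmic factor at $1-q=n^{-1/4}$, and by more for larger $1-q$.

\subsection{Recovering the Whole Population}
So far the target ranking was given in advance. The branch-and-prune method of \citet{dvir2012}, applied to prefixes, removes this requirement.

\begin{corollary}
\label{Cor:All}
In either regime of Theorem \ref{Thm:Main}, there is an algorithm that uses $(N^*)^{O(1)}\log(n/\delta)$ observations and runs in time polynomial in $n$ and this number. For every population $f$, with probability at least $1-\delta$, it returns a function $\widehat f$ supported on at most $2/\epsilon$ rankings such that $\max_\sigma|\widehat f(\sigma)-f(\sigma)|\le\epsilon$.
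\end{corollary}

For $\delta\le1/3$, any algorithm with this guarantee needs at least $N^*$ observations. Thus the running time in Corollary \ref{Cor:All} is optimal up to a polynomial.

Heavy noise arises when rankings are perturbed for privacy. The mechanism of \citet{xu2023} achieves $\alpha$-ranking differential privacy, which hides the position of any one item, by releasing a draw from the Mallows model with $q=\exp(-\alpha/(n-1))$.

\begin{corollary}
\label{Cor:Privacy}
Fix $\epsilon$, let $0<\alpha\le\sqrt n$, and let $q=\exp(-\alpha/(n-1))$. For all sufficiently large $n$, it holds that $\log N^*\asymp\sqrt n\log(n/\alpha)$.
\end{corollary}

At a constant privacy level, therefore, $n^{\Theta(\sqrt n)}$ users are necessary and sufficient to estimate the frequencies of complete rankings from one such release per user.

\section{Summary}
\label{Sec:Summ}
We studied the recovery of an unrestricted population of rankings from observations corrupted by Mallows noise. For fixed accuracy and fixed dispersion, the optimal sample size is $\exp(\Theta(n^{1/3}))$, and it is attained by a multistage recursion that removes the noise from the characteristic function of a top-set statistic. Under heavy noise, the optimal sample size is $(1-q)^{-\Theta(\sqrt n)}$, and it is attained by regularized estimates of products of comparisons. Both rates extend to a sharp dependence on the accuracy, and both estimators run in time polynomial in the size of their input. The order of the exponent when $1-q$ tends to zero more slowly than $n^{-1/4}$ remains open.

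\newpage
\begin{center}
{\Large\bf Supplementary Materials}\\
\medskip
{\Large\bf ``Population Recovery of Rankings under Mallows Noise''}
\end{center}
\bigskip

\noindent
\textbf{Proof of Lemma \ref{Lem:Inverse}}: We use induction on $n$. The case $n=1$ holds with $Q_1=B_1=\id$, so let $n\ge2$. For $0\le j\le n$, let $X_j$ be the sum of $q^{\inv(\rho)}\rho$ over the $\rho\in S_n$ that increase on the first $n-j$ positions and increase on the last $j$. Let $Y_j$ be the same sum over the $\rho$ that increase on the first $n-j$ positions and decrease on the last $j$.

Every permutation factors uniquely as $\rho(\tau\oplus\tau')$ with $\rho$ occurring in $X_j$, $\tau\in S_{n-j}$ and $\tau'\in S_j$. Its number of inversions is $\inv(\rho)+\inv(\tau)+\inv(\tau')$. Hence
\[
P_n=X_j(P_{n-j}\oplus P_j),\qquad Y_j=q^{\binom j2}X_j(\id\oplus\omega_j).
\]
For $1\le j\le n-1$, the induction hypothesis then gives $Y_j=(-1)^{j-1}P_n(Q_{n-j}\oplus B_j)$.

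A permutation occurring in some $Y_j$ increases up to the position $p$ of the value $n$ and decreases afterwards. Such a permutation occurs in $Y_j$ exactly when $n-j\in\{p-1,p\}$. Therefore $\sum_{j=0}^n(-1)^jY_j=0$. Since $Y_0=\id$ and $Y_n=q^{\binom n2}\omega_n$, this reads
\begin{equation}
\label{Eq:Unimodal}
\id+(-1)^nq^{\binom n2}\omega_n=P_n\sum_{j=1}^{n-1}Q_{n-j}\oplus B_j.
\end{equation}
Write $x=(-1)^nq^{\binom n2}$. As $\omega_n^2=\id$, the left side has inverse $(\id-x\omega_n)/(1-x^2)$, whose norm is $1/(1-|x|)\le1/(1-q)$. A right inverse in a finite-dimensional algebra is an inverse, so $P_n$ has the inverse
\begin{equation}
\label{Eq:Compute}
Q_n=\Big(\sum_{j=1}^{n-1}Q_{n-j}\oplus B_j\Big)\frac{\id-x\omega_n}{1-x^2}.
\end{equation}
Multiplying (\ref{Eq:Unimodal}) on the left by $Q_n$ gives $Q_n-B_n=\sum_{j<n}Q_{n-j}\oplus B_j$, which is the stated recursion.

By (\ref{Eq:Compute}), $\|Q_n\|\le(1-q)^{-1}\sum_{j=1}^{n-1}\|Q_{n-j}\|\|Q_j\|$. Thus $(1-q)^{n-1}\|Q_n\|$ is at most the Catalan number of index $n-1$, which is at most $4^{n-1}$.

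Finally, if $g(y)=Z_n\sum_\tau Q_n(\tau)h(y\tau)$, then $(Tg)(\sigma)=\sum_{\rho,\tau}P_n(\rho)Q_n(\tau)h(\sigma\rho\tau)=h(\sigma)$, because $P_nQ_n=\id$. \qed

\bigskip\noindent
\textbf{Proof of Lemma \ref{Lem:Unbiased}}: Fix $y$ and $s$. For $\rho\in S_t$ write $\Delta(\rho)=b(y(\rho\oplus\id_{n-t}))-b(y)$, and define
\[
G_t=(1-q)^{-t}\sum_{\rho\in S_t}Q_t(\rho)e^{s\Delta(\rho)},\qquad G_0=1.
\]
Since $Z_t=(1-q)^{-t}/u_t$, Lemma \ref{Lem:Inverse} gives $(T^{-1}e^{sb})(y)=e^{sb(y)}G_n/u_n$. It therefore suffices to prove that $G_t=u_tH_t$.

The $r$-th summand of $b$ depends only on the set of items in the first $r$ positions. Rearranging the first $t-j$ positions can change this set only for $r<t-j$. Rearranging positions $t-j+1,\ldots,t$ can change it only for $t-j<r<t$. Hence, for $\rho\in S_{t-j}$ and $\tau\in S_j$,
\begin{equation}
\label{Eq:Additive}
\Delta(\rho\oplus\tau)=\Delta(\rho)+\big(b(y^{t,\tau})-b(y)\big),\qquad |b(y^{t,\tau})-b(y)|\le j-1.
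\end{equation}
In particular $D_{t,1}=0$. Put $v_j=(1-q)^{-j}\sum_\tau B_j(\tau)$. The recursion of Lemma \ref{Lem:Inverse} and (\ref{Eq:Additive}) give, for $t\ge1$,
\begin{equation}
\label{Eq:Renewal}
G_t=\sum_{j=1}^tv_jG_{t-j}+E_t,\qquad\text{where } E_t=\sum_{j=2}^tD_{t,j}G_{t-j}.
\end{equation}

Summing coefficients is multiplicative, so $\sum_\rho Q_t(\rho)=1/Z_t$. At $s=0$ we thus have $G_t=u_t$ and $E_t=0$, and (\ref{Eq:Renewal}) becomes $u_t=\sum_{j=1}^tv_ju_{t-j}$ for $1\le t\le n$. For general $s$, let $G'_t=u_t+\sum_{r=1}^tu_{t-r}E_r$. Then $G'_0=1$, and for $t\ge1$,
\[
G'_t-\sum_{j=1}^tv_jG'_{t-j}=\sum_{r=1}^tE_r\Big(u_{t-r}-\sum_{j=1}^{t-r}v_ju_{t-r-j}\Big)=E_t.
\]
Comparing with (\ref{Eq:Renewal}) shows that $G_t=G'_t$ for all $t$. After division by $u_t$, this says that $G_t/u_t$ satisfies (\ref{Eq:Rec}). Hence $G_t/u_t=H_t$. \qed

\bigskip
For the next proofs we fix the following constants, which depend only on $q_0$:
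\begin{equation}
\label{Eq:Const}
\begin{gathered}
A=\frac{4e}{(1-q_0)^2},\qquad \lambda=\frac{1+q_0}2,\qquad U=\prod_{i\ge1}\frac1{1-q_0^i},\\
K=\frac U{1-q_0/\lambda}\sum_{j\ge2}q_0^{\nu_j/2}\Big(\frac A\lambda\Big)^j,\qquad s_0=\frac{1-\lambda}K.
\end{gathered}
\end{equation}
The series converges because $\nu_j=\binom j2-1$ grows quadratically. Since $K\ge1$, we have $s_0\le1/2$.

\begin{lemma}
\label{Lem:Stable}
Let $q\le q_0$, and let $D_{r,j}$ be any complex numbers with $|D_{r,j}|\le qs_0q_0^{\nu_j/2}A^j$. Then the solution of (\ref{Eq:Rec}) satisfies $H_t\ne0$ and $|H_t/H_{t-1}-1|\le(1-\lambda)q$ for all $t\in[n]$.
\end{lemma}

\noindent
\textbf{Proof of Lemma \ref{Lem:Stable}}: Set $u_{-1}=0$, so that $u_{i-1}=(1-q^i)u_i$ for all $i\ge0$. For $1\le r\le t$,
\[
\frac{u_{t-r}}{u_t}-\frac{u_{t-1-r}}{u_{t-1}}
=\frac{u_{t-r}}{u_t}\Big(1-\frac{1-q^{t-r}}{1-q^t}\Big)
=q^{t-r}\,\frac{u_{t-r}}{u_t}\,\frac{1-q^r}{1-q^t}\in[0,q^{t-r}].
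\]
Subtracting consecutive instances of (\ref{Eq:Rec}) and using $u_i\le U$, we obtain
\begin{equation}
\label{Eq:Diff}
|H_t-H_{t-1}|\le U\sum_{r=2}^tq^{t-r}\sum_{j=2}^r|D_{r,j}||H_{r-j}|.
\end{equation}

We have $H_0=H_1=1$. Suppose that the claim holds at all indices below $t$. Then $|H_i|\ge\lambda|H_{i-1}|$ for $1\le i<t$, and therefore $|H_{r-j}|\le\lambda^{-(t-r)-j}|H_{t-1}|$ for every term in (\ref{Eq:Diff}). It follows that
\[
|H_t-H_{t-1}|\le qs_0U|H_{t-1}|\sum_{i\ge0}\Big(\frac{q_0}\lambda\Big)^i\sum_{j\ge2}q_0^{\nu_j/2}\Big(\frac A\lambda\Big)^j=(1-\lambda)q|H_{t-1}|.
\]
This proves the claim at $t$. \qed

\bigskip\noindent
\textbf{Proof of Theorem \ref{Thm:Size}}: For $|s|\le1$ and real $x$, the power series gives $|e^{sx}-1|\le|s|e^{|x|}$. By Lemma \ref{Lem:Inverse} and (\ref{Eq:Additive}), for $|s|\le s_0$ and $j\ge2$,
\begin{equation}
\label{Eq:Dbound}
|D_{t,j}(s)|\le(1-q)^{-j}q^{\binom j2}\Big(\frac4{1-q}\Big)^{j-1}|s|e^{j-1}\le qs_0q_0^{\nu_j}A^j.
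\end{equation}
Thus Lemma \ref{Lem:Stable} applies, and each ratio $H_t/H_{t-1}$ is within $q/2$ of $1$. Each $H_t$ is an entire function of $s$. Consequently
\[
\Phi(s)=\sum_{t=1}^n\Log\frac{H_t}{H_{t-1}}
\]
is holomorphic on $|s|<s_0$ and satisfies $e^{\Phi}=H_n$. Since $|\Log(1+z)|\le2|z|$ for $|z|\le1/2$, we have $|\Phi|\le qn$.

Also $\Phi(0)=0$, and $\Phi$ is real on the real axis. Hence $\Phi(s)=\sum_{i\ge1}\phi_is^i$ with real coefficients, and Cauchy's estimate gives $|\phi_i|\le qns_0^{-i}$. For real $\theta$ with $|\theta|\le s_0/2$, the linear term of $\Phi(\ii\theta)$ is purely imaginary, so
\[
\log|g_{\ii\theta}(y)|=\Real\Phi(\ii\theta)\le qn\sum_{i\ge2}\Big(\frac{|\theta|}{s_0}\Big)^i\le\frac{2qn\theta^2}{s_0^2}.
\]
This is the stated bound. \qed

\bigskip\noindent
\textbf{Proof of Theorem \ref{Thm:Bounded}}: Let $X_l=(\theta_0/\pi)\Real(\Psi(e^{\ii\theta_l})g_{\ii\theta_l}(y_l))$ be the untruncated version of $\widetilde X_l$. We bound in turn its bias, the sampling error and the truncation error.

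First, expanding the logarithms shows that $\Psi=\exp(\log(2/\epsilon)(\Lambda-1))$ in the unit disc, where
\[
\Lambda(z)=1+2\sum_{j\ge1}\frac{\sin(j\theta_0)}{j\theta_0}z^j.
\]
Comparing Fourier coefficients, $\Real\Lambda$ is the Poisson integral of $(\pi/\theta_0)I(|\theta|<\theta_0)$. Therefore $\Psi$ is holomorphic in the disc, with $\Psi(0)=1$ and $|\Psi|\le(2/\epsilon)^{\pi/\theta_0}$. It extends continuously to the unit circle except at $e^{\pm\ii\theta_0}$, and $|\Psi(e^{\ii\theta})|=\epsilon/2$ for $\theta_0<|\theta|\le\pi$. The mean value property and dominated convergence give, for every integer $j\ge0$,
\[
\frac1{2\pi}\int_{-\pi}^{\pi}\Psi(e^{\ii\theta})e^{\ii j\theta}d\theta=I(j=0).
\]
Restricting the integral to $(-\theta_0,\theta_0)$ changes it by at most $\epsilon/2$. By Lemma \ref{Lem:Unbiased},
\[
\mathbb E X_l=\sum_\sigma f(\sigma)\Real\frac1{2\pi}\int_{-\theta_0}^{\theta_0}\Psi(e^{\ii\theta})e^{\ii\theta b(\sigma)}d\theta.
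\]
Hence $|\mathbb EX_l-f[a]|\le\epsilon/2$.

Second, Theorem \ref{Thm:Size} gives $|\Psi(e^{\ii\theta_l})g_{\ii\theta_l}(y_l)|\le M$, so $|X_l|\le M$. By Hoeffding's inequality, the average of the $X_l$ is within $\epsilon/4$ of its mean except with probability $2\exp(-N\epsilon^2/(32M^2))\le\delta$.

Third, fix $y=y_l$ and $s=\ii\theta_l$, and put $R=q_0^{-\nu_{J+1}/2}\ge16nM/\epsilon$. Multiply every $D_{r,j}$ with $j>J$ by a complex number $\zeta$ with $|\zeta|\le R$. By (\ref{Eq:Dbound}), the hypothesis of Lemma \ref{Lem:Stable} still holds. The resulting $H_t$ are polynomials in $\zeta$. As in the proof of Theorem \ref{Thm:Size}, the sum $\varphi(\zeta)=\sum_t\Log(H_t/H_{t-1})$ is holomorphic on $|\zeta|<R$ and bounded by $n$. The Schwarz lemma gives $|\varphi(1)-\varphi(0)|\le2n/R\le1$. Since $H_n=e^{\varphi(1)}$ and $\widetilde H_n=e^{\varphi(0)}$, we get $|\widetilde H_n-H_n|\le4n|H_n|/R$. Thus $|\widetilde X_l-X_l|\le4nM/R\le\epsilon/4$. The three errors add up to at most $\epsilon$.

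The bound on $\log M$ follows from $1/\theta_0\le2/s_0+(qn/L)^{1/3}$ and $qn\theta_0^2\le(qnL^2)^{1/3}$. For the running time, $B_1,\ldots,B_J$ are obtained from (\ref{Eq:Compute}) in $J!\,\mathrm{poly}(J)$ operations, and each observation takes $J!\,\mathrm{poly}(n,J)$ operations. By the choice of $J$, we have $J^2=O(\log(nM/\epsilon))$ with a constant depending on $q_0$. Hence $J!\le e^{J^2}$ is polynomial in $n$ and $N$. \qed

\bigskip\noindent
\textbf{Proof of Lemma \ref{Lem:Ridge}}: We use the inner product $\langle g,h\rangle=(n!)^{-1}\sum_\sigma g(\sigma)h(\sigma)$ and its norm $\|\cdot\|_2$. The quantity $\frac{1+q}2(1+\mu\chi_w(\sigma)\chi_w(y))$ equals $1$ if $\sigma$ and $y$ agree on the pair $w$, and equals $q$ otherwise. Multiplying over all pairs and expanding shows that there is $\beta>0$ with
\[
\langle g,Tg\rangle=\beta\sum_{S'}\mu^{|S'|}\langle g,\chi_{S'}\rangle^2
\]
for every real function $g$, where $S'$ ranges over all sets of pairs. So $T$ is positive semidefinite, and it is positive definite by Lemma \ref{Lem:Inverse}. Since $\chi_S\chi_{S'}=\chi_{S\triangle S'}$ and $|S\triangle S'|\ge|S'|-k$, the same expansion gives
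\[
\langle\chi_Sg,T(\chi_Sg)\rangle=\beta\sum_{S'}\mu^{|S\triangle S'|}\langle g,\chi_{S'}\rangle^2\le\mu^{-k}\langle g,Tg\rangle.
\]
The constant function $1$ is a unit eigenvector of $T$ with eigenvalue $1$, so the left side is at least $\langle\chi_Sg,1\rangle^2=\langle g,\chi_S\rangle^2$. Taking $g=T^{-1}\chi_S$ yields
\[
\langle\chi_S,T^{-1}\chi_S\rangle\le\mu^{-k}.
\]
Every eigenvalue $x$ of $T$ satisfies $(x+\gamma)^{-2}\le(\gamma x)^{-1}$. Hence $\|h_S\|_2^2\le\mu^{-k}/\gamma$.

Let $\Omega$ be the set of items that occur in the pairs of $S$, so that $|\Omega|\le2k$. Let $V$ be the space of functions of $\sigma$ that depend only on the positions $(\sigma^{-1}(i))_{i\in\Omega}$. The position of $i$ in $\sigma\rho$ is $\rho^{-1}(\sigma^{-1}(i))$, so $T$ maps $V$ into $V$. The injective map $T+\gamma$ is then a bijection of $V$. As $\chi_S\in V$, we conclude that $h_S\in V$. The vector of positions takes at most $n^{2k}$ values, each on the same number of rankings. Therefore $\|h_S\|_\infty\le n^k\|h_S\|_2$, which is the first bound. The second follows from $Th_S-\chi_S=-\gamma h_S$.

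It remains to compute $h_S$. In the insertion procedure of Section \ref{Sec:Pre}, the current positions of the items of $\Omega$ inserted so far form a Markov chain with at most $n^{2k}$ states at each stage. Its transitions depend on the center only through the positions of $\Omega$. Propagating this chain for each of the at most $n^{2k}$ choices of these positions gives the matrix of $T$ on $V$. Solving one linear system then gives $h_S$. The total time is $n^{O(k)}$. \qed

\bigskip\noindent
\textbf{Proof of Theorem \ref{Thm:Any}}: A ranking begins with $(a_1,\ldots,a_\ell)$ exactly when $a_i$ precedes $a_{i+1}$ for all $i<\ell$, and $a_\ell$ precedes each of the other $n-\ell$ items. These conditions concern $n-1$ distinct pairs. Take a multilinear polynomial of degree $k$ that approximates their conjunction within $\epsilon/2$, and write it in $\pm1$ variables. This gives a function $p=\sum_{|S|\le k}p_S\chi_S$, with at most $n^k$ terms, such that $|p(\sigma)-I(\sigma\text{ begins with }a)|\le\epsilon/2$ for all $\sigma$.

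The polynomial is bounded by $2$ on $\{-1,1\}^{n-1}$. Parseval's identity on this cube gives $\sum_Sp_S^2\le4$, and hence $\sum_S|p_S|\le2n^{k/2}$. Put $\Gamma=2(n^3/\mu)^{k/2}$, $\gamma=(\epsilon/(4\Gamma))^2$ and $h=\sum_Sp_Sh_S$. By Lemma \ref{Lem:Ridge},
\[
\|Th-p\|_\infty\le\Gamma\gamma^{1/2}=\frac\epsilon4,\qquad
\|h\|_\infty\le\Gamma\gamma^{-1/2}=\frac{16(n^3/\mu)^k}\epsilon.
\]
The estimator $N^{-1}\sum_lh(y_l)$ therefore has bias at most $3\epsilon/4$. By Hoeffding's inequality, it is within $\epsilon/4$ of its mean with probability at least $1-\delta$ when $N\ge32\|h\|_\infty^2\epsilon^{-2}\log(2/\delta)$. The assumed bound on $N$ ensures this. The running time is $Nn^{O(k)}$, which is polynomial in $N$. \qed

\begin{lemma}
\label{Lem:Moment}
It holds that $\log N^*\ge L/2$. Furthermore, let $m=\lfloor n/2\rfloor$ and $\kappa=(1-q)^2/q$. For $W\in[m]$, let $k=\deg_\epsilon(W)$ and $\varrho=e\kappa W^2/(km)$. If $\varrho\le1/2$, then $\log N^*\ge(k/4)\log(1/\varrho)$.
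\end{lemma}

\noindent
\textbf{Proof of Lemma \ref{Lem:Moment}}: Suppose that two populations satisfy $|f_+(\id)-f_-(\id)|>2\epsilon$. An estimator as in the definition of $N^*$ tells them apart with probability at least $2/3$. So the laws of the two samples have total variation distance at least $1/3$, and subadditivity gives
\begin{equation}
\label{Eq:LeCam}
N^*\cdot\mathrm{TV}(Tf_+,Tf_-)\ge1/3.
\end{equation}
Let $f_+$ be the point mass at $\id$, and let $f_-$ move mass $3\epsilon$ to another ranking. Then (\ref{Eq:LeCam}) gives $N^*\ge1/(9\epsilon)\ge\epsilon^{-1/2}\ge10$, which proves the first claim.

For $F\subseteq[m]$, let $\sigma_F$ be obtained from $\id$ by exchanging the items $2i-1$ and $2i$ for every $i\in F$. Set $\xi_i(y)=q-1$ if $y$ places $2i-1$ before $2i$, and $\xi_i(y)=q^{-1}-1$ otherwise. The rankings $\sigma_F$ and $\id$ disagree only on the exchanged pairs, and $Z_n$ does not depend on the center. Hence
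\begin{equation}
\label{Eq:Ratio}
\frac{T(\sigma_F,y)}{T(\id,y)}=\prod_{i\in F}(1+\xi_i(y))=\sum_{S\subseteq F}\xi_S(y),\qquad\text{where }\xi_S=\prod_{i\in S}\xi_i.
\end{equation}
Let $\mathbb E_0$ denote expectation under $T(\id,\cdot)$. The left side of (\ref{Eq:Ratio}) has mean $1$ for every $F$, so induction on $|S|$ gives $\mathbb E_0\xi_S=0$ for all nonempty $S$. Each $\xi_i$ takes two values, so every function of $\xi_i$ is affine in $\xi_i$. It follows that the $\xi_i$ are independent. They have mean zero and variance $(1-q)(q^{-1}-1)=\kappa$.

No polynomial of degree less than $k$ approximates $I(x=0)$ within $\epsilon$ on $\{0,1\}^W$. By linear programming duality, there is $\psi:\{0,1\}^W\to\mathbb R$ that is orthogonal to all such polynomials and satisfies $\sum_x|\psi(x)|=2$ and $\psi(0)>2\epsilon$. Since $k\ge1$, its positive and negative parts $\psi_+$ and $\psi_-$ are probability distributions. Define $f_\pm$ by drawing $x$ from $\psi_\pm$, drawing a uniformly random $F\subseteq[m]$ of size $|x|=\sum_ix_i$, and returning $\sigma_F$. Then $f_+(\id)-f_-(\id)=\psi(0)>2\epsilon$.

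Given $x$, a fixed set of size $j$ is contained in $F$ with probability $\binom{|x|}j/\binom mj$. By (\ref{Eq:Ratio}),
\[
\frac{Tf_+(y)-Tf_-(y)}{T(\id,y)}=\sum_{j=0}^W\frac{\sum_x\psi(x)\binom{|x|}j}{\binom mj}\sum_{|S|=j}\xi_S(y).
\]
The numerator vanishes for $j<k$, because $\binom{|x|}j$ is a polynomial of degree $j$ in $x$. For $j\ge k$ its absolute value is at most $2\binom Wj$. The Cauchy--Schwarz inequality and the orthogonality of the $\xi_S$ now give
\[
4\,\mathrm{TV}(Tf_+,Tf_-)^2\le4\sum_{j=k}^W\kappa^j\frac{\binom Wj^2}{\binom mj}
\le4\sum_{j=k}^W\Big(\frac{e\kappa W^2}{jm}\Big)^j\le8\varrho^k,
\]
where we used $\binom Wj\le(eW/j)^j$ and $\binom Wj/\binom mj\le(W/m)^j$. By (\ref{Eq:LeCam}), $N^*\ge\varrho^{-k/2}/5$. Since $N^*\ge10$, we obtain $(N^*)^2\ge\varrho^{-k/2}$, which is the second claim. \qed

\bigskip\noindent
\textbf{Proof of Theorem \ref{Thm:Lower}}: We keep the notation of Lemma \ref{Lem:Moment}, and note that $m\ge n/3$ and $L\ge1$. For part (1), let
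\[
W_*=\min\Big\{m,\Big(\frac{c_1m\sqrt L}{e^3\kappa}\Big)^{2/3}\Big\},\qquad W=\lfloor W_*\rfloor.
\]
Then $\sqrt{W_*L}\asymp\min\{\sqrt{nL},(nL^2/\kappa)^{1/3}\}$ with absolute constants. Since $\log N^*\ge L/2$, it suffices to bound $\log N^*$ below by a constant multiple of $\sqrt{W_*L}$.

If $W<L$, then $\sqrt{W_*L}\le2L\le4\log N^*$. If $W\ge L$, then $W\ge W_*/2$, and Lemma \ref{Lem:Degree} gives $k\ge c_1\sqrt{WL}$. Therefore
\[
\varrho\le\frac{e\kappa W^{3/2}}{c_1m\sqrt L}\le e^{-2},
\]
and Lemma \ref{Lem:Moment} yields $\log N^*\ge k/2\ge c_1\sqrt{W_*L}/4$.

For part (2), take $W=m$. Then $k\ge c_1\min\{m,\sqrt{mL}\}\ge c_1\sqrt m$. We take $n_\eta\ge16$, so that $q\ge1/2$. The hypothesis gives $\sqrt n\le(1-q)^{-2/(1+4\eta)}$, and hence
\[
\varrho=\frac{e\kappa m}k\le\frac{2e}{c_1}(1-q)^2\sqrt n\le\frac{2e}{c_1}(1-q)^{8\eta/(1+4\eta)}.
\]
Since $1-q\le n^{-1/4}$, a sufficiently large $n_\eta$ ensures that $\varrho\le(1-q)^{4\eta/(1+4\eta)}\le1/2$. Lemma \ref{Lem:Moment} then gives $\log N^*\ge\frac{\eta}{1+4\eta}\,k\log\frac1{1-q}$, as required. \qed

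\bigskip\noindent
\textbf{Proof of Theorem \ref{Thm:Main}}: For part (1), the upper bound is Theorem \ref{Thm:Bounded} with $a=(1,\ldots,n)$ and $\delta=1/3$. For the lower bound, observe that $(qnL^2)^{1/3}$ is at most $(qnL^2/(1-q)^2)^{1/3}$. It is also at most $(\sqrt{nL})^{2/3}L^{1/3}\le L+\sqrt{nL}$. So Theorem \ref{Thm:Lower}(1) gives the claim.

For part (2), the lower bound follows from Theorem \ref{Thm:Lower}(2) and $\log N^*\ge L/2$. For the upper bound, $n\le(1-q)^{-4}$ and $1/\mu\le2/(1-q)\le(1-q)^{-2}$. Hence $\log(n^3/\mu)\le14\log(1/(1-q))$, and Theorem \ref{Thm:Any} applies. \qed

\bigskip\noindent
\textbf{Proof of Corollary \ref{Cor:All}}: We use the estimator of Theorem \ref{Thm:Bounded} or Theorem \ref{Thm:Any}, according to the regime, with accuracy $\epsilon/4$ and failure probability $\delta\epsilon/(2n^2)$. The same observations serve for all prefixes. By Theorem \ref{Thm:Main}, their number is $(N^*)^{O(1)}\log(n/\delta)$.

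Start from the empty prefix. At each of $n$ steps, extend every retained prefix by each unused item, estimate the frequencies of the extensions, and retain those whose estimate is at least $3\epsilon/4$. Abort if more than $2/\epsilon$ are retained. At the end, let $\widehat f$ equal the estimate on the retained rankings and zero elsewhere.

Let $\mathcal C$ be the set of one-item extensions of prefixes with true frequency at least $\epsilon/2$. This set does not depend on the data, and it has at most $2n^2/\epsilon$ elements. With probability at least $1-\delta$, all estimates for $\mathcal C$ are accurate to $\epsilon/4$. On this event, induction on the length shows that only elements of $\mathcal C$ are examined, that every retained prefix has frequency at least $\epsilon/2$, and that every prefix of frequency at least $\epsilon$ is retained. Thus the algorithm does not abort, and $\max_\sigma|\widehat f(\sigma)-f(\sigma)|\le\epsilon$. It calls the estimator at most $2n^2/\epsilon$ times, which gives the running time. \qed

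\bigskip\noindent
\textbf{Proof of Corollary \ref{Cor:Privacy}}: For large $n$ and $0<\alpha\le\sqrt n$, we have $\alpha/(2n)\le1-q\le2\alpha/n\le n^{-1/3}$. Hence $\log(1/(1-q))\asymp\log(n/\alpha)$, and the claim follows from Theorem \ref{Thm:Main}(2) with $\eta=1/12$. \qed

\end{document}
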